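# Global Neighborhoods of Bayesian Networks That Keep the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An ε-contamination neighborhood of a Bayesian network discards the independence relations of the network, and it can multiply the probability of an event by a factor exponential in the number $n$ of variables. This paper studies the largest subset of the neighborhood in which every d-separation holds in Walley's sense. Variables are finite, ε is fixed, and all table entries are bounded below by a positive constant.

For every network of bounded in-degree, the factor drops to $\exp(O(n/\log^* n))$. The subset has nonempty interior, yet all its measures share the exponential rates of the base network, for prior and posterior probabilities alike. The bound cannot be improved to $\exp(n^{1-\gamma})$ with $\gamma>0$ independent of the in-degree. For bounded treewidth the factor is $n^{\Theta(1)}$, and for graphs without edges it has a closed form. If each variable is only required to be independent of its nondescendants given its parents, the factor remains exponential for every Markov chain.

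*Key words:* Credal networks; Contamination neighborhoods; Epistemic independence; Natural extension; d-separation; Robust Bayesian analysis.

## 1 Introduction

Cozman [3] describes two ways to attach a set of probability measures to a directed acyclic graph. A locally defined credal network combines local assessments, for instance through Walley's judgements of irrelevance and independence [14]. A globally defined credal network is a neighborhood of a single Bayesian network, such as an ε-contaminated class. In the second construction the graph determines the center of the neighborhood, but its independence relations are not imposed on the neighborhood.

This has a cost. The contaminating mass can be placed on one configuration, so posterior bounds become nearly vacuous once the evidence has probability much smaller than ε. That is the usual situation when many variables are observed.

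The question addressed here is: *what remains of a global neighborhood when the decision-maker keeps the graph?* One might expect little to change, because Walley's independence constrains the set as a whole and allows measures that do not factorize. In fact, on graphs of bounded in-degree, it removes the exponential growth of the error.

Call *inflation* the largest factor by which a measure in the set can raise the probability of an event. The table gives the results for $n$ finite variables, fixed ε, and table entries bounded below by a fixed $\delta>0$.

| Judgements | Networks | Logarithm of inflation |
|---|---|---|
| None | All | $\Theta(n)$ |
| Independence from nondescendants given parents | All Markov chains | $\Theta(n)$ |
| All d-separations | All with bounded in-degree | $O(n/\log^* n)$ |
| All d-separations | Some with in-degree $d(\gamma)$ and uniform tables, for any $\gamma>0$ | at least $n^{1-\gamma}$ |
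| All d-separations | All with bounded treewidth, or with bounded in-degree and logarithmic depth | $\Theta(\log n)$ |

Earlier work on natural extensions of graphs starts from local assessments [3,4,6]. There, de Campos and Cozman [5] showed that d-separation can fail when only the relations for nondescendants are imposed. Work on neighborhood models has asked which models are preserved by operations such as marginalization, conditioning and products [7,15]. Owhadi, Scovel and Sullivan [11] showed that small perturbations can make posterior bounds vacuous. They suggested that stability depends on how well the probability of the data is constrained, and noted that tolerances on individual observations compound exponentially. The present article obtains a subexponential constraint from qualitative judgements and a single global tolerance. The natural extension of a global neighborhood does not seem to have been studied before.

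## 2 Article roadmap

Section 3 fixes notation and Section 4 defines the extensions. Sections 5 and 6 give upper and lower bounds on inflation. Section 7 examines independence relations for nondescendants, Section 8 presents two examples, and Section 9 lists open questions. Proofs are in Appendix A, and Appendix B constructs the graphs used in one of them.

## 3 Terminology and notation

The graph $G$ has nodes $V=\{1,\dots,n\}$, numbered so that parents precede children. Node $v$ carries a variable $X_v$ with finitely many values, at least two. Configurations are written $x,y$, and $x_S$ is the restriction of $x$ to $S\subseteq V$. Values of $X_A,X_B,X_C$ are also written $a,b,c$. An interval $[u,v]$ of nodes consists of integers. The iterated logarithm is $\log^* n$.

The *base network* has density $r(x)=\prod_v r(x_v|x_{\mathrm{pa}(v)})$, measure $R$ and expectation $\mathbb E$. **Every table entry $r(x_v|x_{\mathrm{pa}(v)})$ is assumed to be at least $\delta>0$.** A set of nodes is *ancestral* if it contains the parents of its members. Sequential sampling shows that, given any values on an ancestral set, any assignment to $j$ other variables has probability at least $\delta^j$.

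The *moral graph* of an ancestral set joins each of its nodes to its parents, and joins those parents to one another. For disjoint sets $A,B,C$, the set $C$ d-separates $A$ from $B$ exactly when it separates them in the moral graph of the smallest ancestral set containing $A\cup B\cup C$ [9]. Separation in the moral graph of a larger ancestral set is therefore sufficient. In that case $r(a|b,c)=r(a|c)$. A d-separation is *full* if $A\cup B\cup C$ is itself ancestral. *Treewidth* refers to the moral graph of $V$, and *depth* is the length of a longest directed path.

A *credal set* $K$ is a closed convex set of densities, and it is conditioned elementwise. Its upper and lower probabilities are marked by bars. Following Walley, $X_B$ is *irrelevant* to $X_A$ given $X_C$ if

$$K(X_A|b,c)=K(X_A|c)\quad\text{for all }b,c. \tag{1}$$

*Independence* is irrelevance in both directions.

## 4 Natural extensions of a global neighborhood

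Fix $\epsilon\in(0,1)$, and write $\theta=1-\epsilon$ and $\eta=\ln(1/\theta)$. The ε-contaminated class is

$$\Gamma=\{p:\ p(x)\ge\theta r(x)\text{ for all }x\}.$$

Its densities are positive, so conditioning is always defined.

**Definition 1** *Given a collection of d-separations $(A,B,C)$, the* natural extension *of $\Gamma$ is the largest credal set contained in $\Gamma$ that satisfies Expression (1) for each of them. The extension for all d-separations is denoted by $K_{\rm sep}$. The extension that only makes each variable independent of its nondescendants non-parents given its parents is denoted by $K_{\rm loc}$.*

The largest set exists. The set $\{r\}$ satisfies the judgements, and on $\Gamma$ conditioning commutes with convex hulls and with closure. Hence the closed convex hull of all sets that satisfy the judgements satisfies them too.

**Definition 2** *The* inflation *of a credal set $K\subseteq\Gamma$ is $\rho(K)=\max_{p\in K}\max_x p(x)/r(x)$.*

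Every $P\in K$ satisfies $\theta R(E)\le P(E)\le\rho(K)R(E)$ for every event $E$. Consequently, as in the bounds of Chan and Darwiche [2],

$$\left|\ln\frac{P(H|E)}{P(H^c|E)}-\ln\frac{R(H|E)}{R(H^c|E)}\right|\le\eta+\ln\rho(K) \tag{2}$$

whenever $H\cap E$ and $H^c\cap E$ are nonempty. Without judgements, $\epsilon2^n\le\rho(\Gamma)\le\delta^{-n}$.

## 5 Upper bounds: Elimination by sampling

Fix a configuration $x$. For $S\subseteq V$ define

$$w(S)=r(x_S)/\overline p(x_S),\qquad w(\emptyset)=1,$$

where the upper density refers to $K_{\rm sep}$. The aim is to bound $w(V)$ from below.

Call $B\subseteq S$ *removable at* $y$ if some $C\subseteq S\setminus B$ d-separates $B$ from $S\setminus(B\cup C)$, and $y$ agrees with $x$ on $B\cup C$. The empty set is always removable. An *elimination procedure* draws one independent sample from $r$ per round, and deletes from the current set a subset that is removable at the sample.

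**Lemma 3** *If an elimination procedure reduces $S$ to a prescribed set $S'$ in $T$ rounds, with $\mathbb E[T]<\infty$, then $w(S)\ge\theta^{\mathbb E[T]}w(S')$.*

A round costs one factor $\theta$, however many variables it deletes. Inflation is thus controlled by the *parallel* time needed to take the graph apart, which the next lemma estimates.

**Lemma 4** *Consider $m$ tasks ordered by a directed acyclic graph of depth at most $h$, where each task has at most $d\ge1$ immediate successors. An unfinished task is* ready *when all its predecessors are finished. Suppose that in each round only ready tasks can finish, and each does so with probability at least $s>0$ given the previous rounds. Then the expected number of rounds is at most*

$$(2/s)\,\bigl(2+\ln m+h\ln(2d)\bigr).$$

The main result needs no assumption on the graph beyond its in-degree.

**Theorem 5** *If every node has at most $d$ parents, then*

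$$\ln\rho(K_{\rm sep})=O(n/\log^* n),$$

*where the implied constant depends only on $d$, $\delta$ and $\epsilon$.*

The proof sorts edges by scale and finds a scale that carries few edges, an idea taken from Valiant's depth reduction [13]. The scales must grow as a tower, because a block of variables agrees with a sample only with exponentially small probability. Expression (2) and the inequalities before it give the following consequence.

**Corollary 6** *For fixed $d,\delta,\epsilon$, the logarithms of the probabilities of nonempty events, and of the posterior odds in Expression (2), differ from their base values by $o(n)$. This holds uniformly over networks of in-degree at most $d$, over events, and over measures in $K_{\rm sep}$.*

Many familiar graphs can be taken apart much faster. Part (a) below is in the spirit of parallel tree contraction [10].

**Theorem 7**

*(a) If the treewidth is at most $k$ and $n\ge2$, then $\ln\rho(K_{\rm sep})\le c_0\,\eta\,\delta^{-3k-3}\ln n$ for an absolute constant $c_0$.*

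*(b) If the in-degree is at most $d\ge1$ and the depth is at most $h$, then $\ln\rho(K_{\rm sep})\le2\eta\,\delta^{-d-1}(2+\ln n+h\ln(2d))$.*

## 6 Lower bounds: Families of perturbations

To place a measure in a natural extension, one must exhibit a whole credal set that contains it and satisfies the judgements. Below, a *positive combination* is a finite linear combination with positive coefficients.

**Lemma 8** *Let $\mathcal F$ be a family of positive functions of the configuration, each satisfying*

$$\theta\,\mathbb E[f]\le\min f. \tag{3}$$

*Suppose that for every d-separation $(A,B,C)$ in a collection, every $f\in\mathcal F$ and every $b,c$, some positive combination $f'$ of members of $\mathcal F$ satisfies*

$$\mathbb E[f'|a,b',c]=\mathbb E[f|a,b,c]\quad\text{for all }a,b'. \tag{4}$$

*Then the natural extension for that collection contains $fr/\mathbb E[f]$ for every $f\in\mathcal F$. For $K_{\rm sep}$ it suffices to check full d-separations.*

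**Example 9** *Call a positive function* flat *if $\theta\max f\le\min f$. The flat functions satisfy the lemma with $f'(y)=\mathbb E[f|y_A,b,c]$; this is the known invariance of density ratio classes [15]. So $K_{\rm sep}$ contains every density sufficiently close to $r$, including densities with no stochastic independence relations.*

The extension is larger than this example suggests.

**Theorem 10** *Take any graph, a configuration $x$ and a nonempty set $S$. Let $q_v$ be the minimum of $r(X_v\ne x_v|y_{\mathrm{pa}(v)})$ over the values of the parents. Then, in $K_{\rm sep}$,*

$$\overline p(x_S)\ \ge\ \frac{r(x_S)}{\epsilon\sum_{t\ge1}\theta^{t-1}\prod_{v\in S}(1-q_v^{\,t})}, \tag{5}$$

*with equality if the graph has no edges. For fixed $\delta$ and $\epsilon$, every base network has $\ln\rho(K_{\rm sep})=\Omega(\log n)$.*

The logarithmic order in Theorem 7 is therefore exact for every network of bounded treewidth, and for every network of bounded in-degree and logarithmic depth. Bounded in-degree alone permits much more.

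**Theorem 11** *For every $\gamma>0$ there is an integer $d$ with the following property. For every $\epsilon\in(0,1)$ and all sufficiently large $n$, some network with $n$ binary variables, in-degree at most $d$ and uniform tables has $\ln\rho(K_{\rm sep})\ge n^{1-\gamma}$.*

## 7 Independence relations for nondescendants

For a single measure, independence from nondescendants given parents implies all d-separations. For a neighborhood, the two requirements are exponentially far apart.

**Theorem 12** *For every Markov chain $X_1\to\dots\to X_n$ and every configuration $x$, the extension $K_{\rm loc}$ satisfies*

$$\overline p(x)\ge c_1e^{c_2n}\,r(x),$$

*where $c_1,c_2>0$ depend only on $\delta$ and $\epsilon$.*

On the same chain, $K_{\rm sep}$ has polynomial inflation. The exponential bound also applies when nondescendants are merely irrelevant, since that extension contains $K_{\rm loc}$.

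## 8 Examples

### 8.1 Independent coins

Take 100 fair coins, no edges, and $\epsilon=0.05$. In $\Gamma$, every sequence of outcomes has upper probability above $0.05$. In $K_{\rm sep}$, Expression (5) gives approximately $1.42\times2^{-100}$.

### 8.2 A naive Bayes network

Take a uniform binary class with $n-1$ binary children, each equal to the class with probability $0.8$. Let $E$ be the event that all children equal 1, and let $H$ be the event that the class is 0. The base posterior odds of $H$ are $4^{-(n-1)}$.

In $\Gamma$, the upper probability $\overline P(H|E)$ is at least $\epsilon/(\theta R(E)+\epsilon)$, which tends to one. In $K_{\rm sep}$, Theorem 7 and Expression (2) give $\overline P(H|E)\le n^{O(1)}4^{-n}$.

## 9 Conclusion

With bounded in-degree and table entries bounded away from zero, a contamination neighborhood that keeps the d-separations of its base network also keeps its exponential rates. The independence relations for nondescendants do not suffice for this.

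The worst case for a fixed in-degree is not determined here. Theorem 5 gives $O(n/\log^* n)$, while Theorem 11 gives $n^{1-\gamma}$ with an in-degree that grows as $\gamma$ decreases. Total variation neighborhoods also remain open, because Lemma 3 uses the pointwise inequality $p\ge\theta r$.

## A Proofs

**PROOF (Lemma 3).** Take $p\in K_{\rm sep}$ attaining $\overline p(x_S)$, and put $z(y)=p(y_S)/r(y_S)$. Suppose that $B$ is removable at $y$ with separator $C$, and let $A=S\setminus(B\cup C)$. By Expression (1), some $p'\in K_{\rm sep}$ has $p'(X_A|x_C)=p(X_A|x_B,x_C)$. If $A$ or $B$ is empty, take $p'=p$.

Put $z'(y)=p'(y_{A\cup C})/r(y_{A\cup C})$. Since $y$ agrees with $x$ on $B\cup C$,

$$w(S)z(y)=\frac{z(y)}{z(x)}=\frac{p(y_A|x_B,x_C)/r(y_A|x_C)}{p(x_A|x_B,x_C)/r(x_A|x_C)}=\frac{z'(y)}{z'(x)}\ge\theta\,w(S\setminus B). \tag{A.1}$$

The last step uses $z'\ge\theta$ and $z'(x)\le1/w(S\setminus B)$.

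Now let $B$ depend on a sample $Y$, and average. As $\mathbb E[z]=1$, the result is $w(S)\ge\theta\,\mathbb E[w(S\setminus B(Y))]$. Thus, if $S_t$ is the set after $t$ rounds, $\theta^tw(S_t)$ is a bounded supermartingale. Optional stopping and Jensen's inequality give

$$w(S)\ge\mathbb E[\theta^T]\,w(S')\ge\theta^{\mathbb E[T]}w(S').\qquad\square$$

**PROOF (Lemma 4).** Give a task weight $(2d)^j$, where $j$ is the length of a longest path leaving it. Its immediate successors have at most half its weight in total. Let $\Psi_t$ be the total weight of the ready tasks after $t$ rounds. Every newly ready task is an immediate successor of a task that has just finished, so $\mathbb E[\Psi_{t+1}]\le(1-s/2)\mathbb E[\Psi_t]$.

Also $\Psi_0\le m(2d)^h$, and $\Psi_t\ge1$ until all tasks are finished. More than $t$ rounds are therefore needed with probability at most $\min(1,m(2d)^he^{-st/2})$. Summing over $t\ge0$ gives the bound. $\square$

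The next two proofs use a criterion for simultaneous removal. Let $W\supseteq S$ be ancestral and let $B\subseteq N\subseteq S$. Consider the paths in the moral graph of $W$ that start in $B$, end in $S$, and have no inner node in $S$. Say that $N$ *shields* $B$ if all these paths end in $N$.

In that case $N\setminus B$ separates $B$ from $S\setminus N$. Indeed, on a path from $B$ to $S\setminus N$, the first node of $S$ after the last node of $B$ lies in $N\setminus B$. Moreover, a union of shields is a shield for the union of the shielded sets. So all sets whose shields agree with $x$ in the current sample can be removed in the same round.

**PROOF (Theorem 5).** Assume $d\ge1$ and put $\beta=\lceil\delta^{-d-1}\rceil\ge4$. Define

$$\ell_0=1,\qquad \ell_{j+1}=\ell_j\beta^{2\ell_j}.$$

Let $J$ be the largest integer with $\ell_{2J}\le n$. Then $J=\Omega(\log^* n)$ for large $n$, and it suffices to treat $J\ge1$.

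Divide $V$ into consecutive *$j$-blocks* of length $\ell_j$, the last possibly shorter. These partitions are nested. An edge has *class $j$* if its ends lie in the same $(j+1)$-block but in different $j$-blocks. Each edge has at most one class, so some $j$ with $J\le j<2J$ is the class of at most $dn/J$ edges. Let $M$ be the set of tails of those edges, and write $\ell=\ell_j\ge J$.

Fix a $(j+1)$-block $I$. Let $V_0$ be the set of nodes before it, and let $W=V_0\cup I$. Start from $S=W$, with one task for each $j$-block $Q\subseteq I$: remove $Q\setminus M$. The tasks are unordered.

While this task is unfinished, $N=Q\cup\mathrm{pa}(Q)$ shields $Q\setminus M$, for two reasons.

- A parent of $Q$ outside $Q$ lies in $V_0$ or in $M$, so $N\subseteq S$.
- For a node in $Q\setminus M$, all its children in $W$ lie in $Q$, so all its moral neighbors lie in $N$.

As $|N|\le(d+1)\ell$, a sample agrees with $x$ on $N$ with probability at least $\beta^{-\ell}$. There are at most $\beta^{2\ell}$ tasks. By Lemma 4, the procedure reaches $V_0\cup(M\cap I)$ in an expected number of rounds at most

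$$2\beta^\ell(2+2\ell\ln\beta)\le8\ell\beta^\ell\ln\beta.$$

The nodes of $M\cap I$ are removed directly. The inequalities $\overline p(x_{V_0\cup(M\cap I)})\le\overline p(x_{V_0})$ and $r(x_{M\cap I}|x_{V_0})\ge\delta^{|M\cap I|}$, together with Lemma 3, give

$$w(V_0\cup I)\ge\theta^{8\ell\beta^\ell\ln\beta}\,\delta^{|M\cap I|}\,w(V_0).$$

There are at most $2n/\ell_{j+1}$ blocks $I$. Multiplying over them,

$$\ln\frac1{w(V)}\le16\,\eta\,n\,\beta^{-J}\ln\beta+\frac{dn}{J}\ln\frac1\delta=O(n/J).$$

The bound does not depend on $x$. $\square$

**PROOF (Theorem 7).** (a) A graph with $n\ge2$ nodes and treewidth at most $k$ has a rooted binary tree decomposition with bags of size at most $3k+3$ and height $h=O(\log n)$, with an absolute implied constant [1]. Take one for the moral graph of $W=V$. Assign to tree node $i$ the task of removing the set $B_i$ of graph nodes whose highest bag is bag $i$. The tasks of the children of $i$ precede task $i$.

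Suppose task $i$ is ready. Bag $i$ is then contained in the current set $S$. Let $U$ consist of the graph nodes whose highest bag lies in the subtree rooted at $i$. Then $U\cap S=B_i$, and every moral neighbor of $U$ outside $U$ lies in bag $i$. So bag $i$ shields $B_i$. Apply Lemmas 3 and 4 with $s=\delta^{3k+3}$, $d=1$ and $m\le2^{h+1}$.

(b) Use one task per node, with children preceding parents. The current set $S$ stays ancestral, so take $W=S$. A ready node $v$ has no child in $S$ and is shielded by $\{v\}\cup\mathrm{pa}(v)$. Apply the lemmas with $s=\delta^{d+1}$ and $m=n$. $\square$

**PROOF (Lemma 8).** Both hypotheses extend to positive combinations $f$. Let $K$ consist of the densities $fr/\mathbb E[f]$ for all such combinations. This set is convex, and it lies in $\Gamma$ by Expression (3).

If $p$ corresponds to $f$, then $p(a|b,c)$ is proportional, as a function of $a$, to $r(a|c)\mathbb E[f|a,b,c]$. So the density $p'$ that corresponds to $f'$ has $p'(X_A|b',c)=p(X_A|b,c)$ for every $b'$. It follows that $p'(X_A|c)=p(X_A|b,c)$ as well.

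Thus the convex set $K(X_A|b,c)$ does not depend on $b$ and is contained in $K(X_A|c)$. The reverse inclusion holds because $p(X_A|c)$ is a mixture of the densities $p(X_A|b,c)$. The closure of $K$ therefore satisfies the judgements and lies in the natural extension.

For the last claim, take any d-separation $(A,B,C)$, and let $W$ be the smallest ancestral set containing its nodes. Delete $C$ from the moral graph of $W$. Let $A^*$ be the union of the components that meet $A$, and let $B^*$ be the union of the others. Then $(A^*,B^*,C)$ is full and $B\subseteq B^*$.

Let $f'_{b^*}$ satisfy Expression (4) for this full d-separation and the values $b^*,c$. Put $f'=\sum_{b^*}r(b^*|b,c)f'_{b^*}$. Under $r$, the variables $X_{A^*}$ and $X_{B^*}$ are independent given $c$, so

$$\mathbb E[f'|a,b',c]=\sum_{a^*,b^*}r(a^*|a,c)\,r(b^*|b,c)\,\mathbb E[f|a^*,b^*,c]=\mathbb E[f|a,b,c].\qquad\square$$

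**PROOF (Theorem 10).** The series used here resembles Rubio de Francia's construction of weights [12]. For $U\subseteq V$ and $t\ge0$ write

$$\pi_t(U)=\prod_{v\in U}(1-q_v^{\,t}),\qquad D_U(y)=\{v\in U:y_v\ne x_v\}.$$

If $W$ is ancestral and disjoint from $U$, then

$$\pi_t(U)\le\mathbb E[\pi_t(D_U)|y_W]\le\pi_{t+1}(U). \tag{A.2}$$

The first inequality holds pointwise. For the second, sample the remaining variables in order: the factor contributed by $v$ has conditional expectation at most $1-q_v^{t+1}$.

Let $\mathcal F$ consist of the functions $f$ for which

$$\sum_{t\ge0}\theta^t\alpha_t\,\pi_t(D_U)\ \le\ f\ \le\ \sum_{t\ge0}\theta^t\alpha_{t+1}\,\pi_t(D_U) \tag{A.3}$$

holds for some $U$ and some nonzero, nonnegative, bounded, nondecreasing sequence $\alpha_t$. These functions are positive. Expression (A.2) with $W=\emptyset$ gives

$$\theta\,\mathbb E[f]\le\sum_{t\ge1}\theta^t\alpha_t\pi_t(U)\le\min f.$$

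Given a full d-separation with $W=A\cup B\cup C$, put $f'(y)=\mathbb E[f|y_A,b,c]$. Let $U_0$ consist of $U\setminus W$ and the nodes of $U\cap(B\cup C)$ at which $(b,c)$ differs from $x$. By Expression (A.2) and $\pi_t\le\pi_{t+1}$, the function $f'$ satisfies Expression (A.3) with the set $U\cap A$ and the sequence $\alpha_t\pi_t(U_0)$. So Lemma 8 applies.

The member $f=\sum_{t\ge0}\theta^t\pi_t(D_S)$ depends only on $y_S$. It has $f(x)=1/\epsilon$ and $\mathbb E[f]\le\sum_{t\ge1}\theta^{t-1}\pi_t(S)$. This proves Expression (5).

Suppose now that there are no edges. All nodes at which a sample agrees with $x$ are removable, with $C=\emptyset$. Put $\tilde w(S)=\theta w(S)$ for $S\ne\emptyset$, and $\tilde w(\emptyset)=1$. Expression (A.1) gives $w(S)z(y)\ge\tilde w(D_S(y))$ when $D_S(y)\neq\emptyset$, and both sides equal one otherwise. Averaging, $\tilde w(S)\ge\theta\,\mathbb E[\tilde w(D_S)]$ for nonempty $S$.

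By optional stopping, $\theta w(S)\ge\mathbb E[\theta^T]$, where $T$ is the number of samples needed until every node of $S$ has agreed with $x$ at least once. The event $T\le t$ has probability $\pi_t(S)$. Hence

$$w(S)\ge\mathbb E[\theta^{T-1}]=\epsilon\sum_{t\ge1}\theta^{t-1}\pi_t(S),$$

which is the reverse of Expression (5).

Finally, for any graph, take $S=V$ and $t_0=\lfloor\ln n/(2\ln(1/\delta))\rfloor$. Since $q_v\ge\delta$, one has $\pi_t(V)\le e^{-\sqrt n}$ for $t\le t_0$. The denominator in Expression (5) is then at most $e^{-\sqrt n}+\theta^{t_0}=n^{-\Omega(1)}$. $\square$

**PROOF (Theorem 11).** Take an integer $J>\max(2,2/\gamma)$ and the graph of Lemma 13 in Appendix B, with uniform binary variables.

*The family.* A *queue* consists of a set $U$ of sources, a set $S$ of nodes called *coins*, a label $\lambda(v)\in[1,v]$ for each coin $v$, and a configuration $x$. A coin is *wrong* at $y$ if $y_v\ne x_v$. The *value* of the queue is

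$$F(y)=\max_{1\le m\le n+1}\Bigl(|U\cap[m,n]|-3\,|\{v\in S:\lambda(v)\ge m,\ y_v\ne x_v\}|\Bigr)\ \ge 0.$$

This is the usual formula for a backlog, with one arrival at each source and three services for each wrong coin.

The queue is *protected* if there are node-disjoint directed paths $P_u$, for $u\in U$, where $P_u$ leads from $u$ to a coin with label $u$. Paths with a single node are allowed.

In a protected queue, keep only the coins at the ends of these paths and read $U$ downward. This bounds $F$ by the maximum of a random walk that starts at zero and has independent steps $+1$ and $-2$, equally likely. Since $(3/2+4/9)/2<1$, the maximal inequality for supermartingales gives $R(F\ge j)\le(2/3)^j$. So there is $s>0$, depending only on ε, such that $\theta\,\mathbb E[e^{sF}]\le1$ for all protected queues.

Let $\mathcal F$ consist of these functions $e^{sF}$. Expression (3) holds, and it remains to verify Expression (4).

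*Fixing coins.* Fix the values of all coins outside a subset $S^*\subseteq S$. The claim is that $F$ becomes a constant plus the value $F^*$ of a queue with coins $S^*$ and sources $U^*\subseteq U$, where

$$|U^*\cap[m,n]|\le3\,|\{v\in S^*:\lambda(v)\ge m\}|\quad\text{for all }m. \tag{A.4}$$

A fixed coin that is not wrong can be dropped. A fixed wrong coin with label $j$ subtracts three copies of the indicator of $m\le j$. Delete one copy, together with the largest remaining source $u\le j$; if there is none, delete only the copy and put $u=0$. Only the terms with $u<m\le j$ change. Before and after the change they are at most the term $m=j+1$, so the maximum is unchanged. Repeat until no fixed coin remains.

Next, if the minimum of the remaining function is positive, delete the largest source. This lowers the function by exactly one, because terms beyond that source are nonpositive. Repeat until the minimum is zero. The minimum is attained when all coins are wrong, which gives Expression (A.4).

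*Choosing the coins to keep.* Take a protected queue, a full d-separation $(A,B,C)$ and values $b,c$. The set $W=A\cup B\cup C$ is an initial interval, because the graph contains all edges $v\to v+1$.

For $u\in U\cap A$, the path $P_u$ runs inside $A$ until it ends, meets $C$, or leaves $W$ for good. Let $P'_u$ be this path cut at its first node in $C$, if it has one. Let $S^*$ consist of $S\cap A$ and those ends of paths $P'_u$ that lie outside $W$.

Fix the coins in $B\cup C$ according to $b,c$, and average over the coins outside $W\cup S^*$. As $r$ is uniform, the claim above expresses $\mathbb E[e^{sF}|a,b,c]$ as a positive combination of functions $\mathbb E[e^{sF^*}|a]$. For each $F^*$, it is therefore enough to find a protected queue with no coin in $B$ whose value equals $F^*$ whenever $y_C=c$.

*Restoring protection.* Map each coin of $S^*$ to itself if it lies in $A$, and to its label otherwise. This map takes values in $A$, is at most two-to-one, and sends no coin below its label. By Expression (A.4), the set $O=U^*\setminus A$ satisfies

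$$|O\cap[m,n]|\le6\,|A\cap[m,n]|\quad\text{for all }m.$$

In particular $O\subseteq W$, so $O\subseteq B\cup C$.

Consider the subgraph on $B\cup C$ formed by the edges with tail in $B$. Every directed path from $O$ to $A$ begins with a path from $O$ to $C$ in this subgraph. By Lemma 13, a set of nodes of the subgraph that meets all the latter paths has at least $|O|$ elements. Menger's theorem then supplies node-disjoint paths $P'_u$ in the subgraph, one from each $u\in O$ to $C$.

These paths avoid the paths $P'_u$ with $u\in U\cap A$. A common node $v$ would lie in $C$ and be the end of both paths, and there are two cases.

- If the new path is the single node $v$, then $v\in U$. This contradicts the disjointness of the original paths.
- Otherwise $v$ has a parent in $A$ and a parent in $B$. These parents are adjacent in the moral graph of $W$, which contradicts d-separation.

Form a queue with sources $U^*$. Its coins are those of $S^*$, with their labels, and the ends in $C$ of the paths $P'_u$ for $u\in U^*$, each labeled by its source $u$. Its configuration is $c$ on $C$ and $x$ elsewhere. The paths $P'_u$ protect this queue. It has no coin in $B$, and none of the added coins is wrong when $y_C=c$. This proves Expression (4).

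*The bound.* Take both $U$ and $S$ to be the set of all sources, with $\lambda(u)=u$. This queue is protected, and $F(x)=\Omega(n^{1-2/J})$. By Lemma 8, $\ln\rho(K_{\rm sep})\ge sF(x)-\eta$, which exceeds $n^{1-\gamma}$ for large $n$. $\square$

**PROOF (Theorem 12).** Choose $\beta\in(0,\delta/2]$ so small that

$$1+\frac{2\beta}{\delta}\le\frac1\theta,\qquad\frac{1+\beta^2}{1-\beta}\left(\delta+\frac{1-\delta}{\theta}\right)\le\frac1\theta. \tag{A.5}$$

Let $z_j(y)=1+\beta^2$ if $y_j=x_j$, and $z_j(y)=1-\beta$ otherwise. Put

$$g_m=\sum_{k=1}^m z_kz_{k+1}\cdots z_m,\qquad g_0=0,\qquad\sigma_0=1+\beta^{-2}.$$

Let $\mathcal F$ consist of the flat functions and the functions $\sigma+g_m$ with $\sigma\ge\sigma_0$ and $0\le m\le n$. Flat functions were treated in Example 9, so take $f=\sigma+g_m$.

The expectation of $z_j$ given the earlier variables is at most $1+\beta^2-\delta\beta\le1-\delta\beta/2$. Hence $\mathbb E[g_m]\le2/(\delta\beta)$, and Expression (A.5) gives $\mathbb E[f]\le\sigma/\theta$. This proves Expression (3). Expression (4) must be checked for two kinds of judgement, both with $C=\{i-1\}$ and $i\ge3$.

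First let $A=[1,i-2]$ and $B=\{i\}$. If $m\le i-2$, take $f'=f$. Otherwise use

$$\sigma+g_m=z_m\,(\sigma/z_m+1+g_{m-1}),\qquad\sigma/z_m+1\ge\sigma_0.$$

Fixing $y_m,\dots,y_{i-1}$ in turn gives a positive multiple of a member of $\mathcal F$ that depends only on $y_A$. Given $b,c$, the later variables are independent of $X_A$. So $f'(y)=\mathbb E[f|y_A,b,c]$ is a positive combination of such members.

Second let $A=\{i\}$ and $B=[1,i-2]$. If $h(y_{j+1})$ is flat, then $\mathbb E[h|y_j]$ lies between $\min h$ and $(\delta+(1-\delta)/\theta)\min h$. By Expression (A.5), both $\mathbb E[h|y_j]$ and $z_j\mathbb E[h|y_j]$ are flat, and so is $z_m$. Backward induction shows that each $\mathbb E[z_k\cdots z_m|y_i,b,c]$ is flat as a function of $y_i$. Sums of flat functions are flat, so $f'(y)=\mathbb E[f|y_i,b,c]$ belongs to $\mathcal F$.

Apply Lemma 8 to $f=\sigma_0+g_n$. Then

$$\overline p(x)/r(x)\ge f(x)/\mathbb E[f]\ge(\theta/\sigma_0)(1+\beta^2)^n.\qquad\square$$

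## B Sparse graphs without small forward cuts

The construction places expanding sets of edges at several scales, following an idea of Erdős, Graham and Szemerédi [8].

**Lemma 13** *Fix an integer $J\ge3$, and put $\kappa=\lceil n^{1/J}\rceil$ and $L=\kappa^2$. Call the multiples of $L$ in $V$* sources. *For all sufficiently large $n$ there is a directed acyclic graph on $V$, with in-degree at most $1+J(J+15)$ and containing all edges $v\to v+1$, that has the following property.*

*Let $O$ be a set of sources, and let $A$ be disjoint from $O$ with $|O\cap[m,n]|\le6|A\cap[m,n]|$ for all $m$. Then every set $Z$ that is disjoint from $A$ and meets all directed paths from $O$ to $A$ has $|Z|\ge|O|$.*

**PROOF.** Put $D=J+15$ and start with the edges $v\to v+1$. For each $j\in[1,J]$ and each node $v>\kappa^j$, draw $D$ further parents of $v$ independently and uniformly from $[v-\kappa^j,v-1]$. The first step is to show that the following holds with positive probability.

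> (∗) For every $m\ge1$ and every set of $m$ nodes larger than $mL$, at least $14m$ nodes are parents of a member of the set and lie within distance $mL$ of that member.

Given such a set, choose $j$ with $m\kappa<\kappa^j\le mL$. As $mL<n$, this $j$ is at most $J$. Suppose that the $Dm$ draws at scale $j$ give fewer than $14m$ distinct nodes. Then at least $(J+1)m$ draws repeat one of fewer than $14m$ earlier values. Each such repetition has conditional probability at most $14/\kappa$, so the event has probability at most $2^{Dm}(14/\kappa)^{(J+1)m}$.

There are at most $\kappa^{Jm}$ sets of size $m$. Hence (∗) fails with probability at most $\sum_{m\ge1}(2^D14^{J+1}/\kappa)^m$, which is below one for large $n$. Fix a graph that satisfies (∗).

Suppose $|Z|<|O|$, and let $u$ be the largest node with $|Z\cap[u,n]|<|O\cap[u,n]|$. By maximality, $|Z\cap[u,v]|<|O\cap[u,v]|$ for every $v\ge u$. So $u\in O\setminus Z$, and, because sources are $L$ apart,

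$$|Z\cap[u,v]|\le(v-u)/L\quad\text{for all }v\ge u. \tag{B.1}$$

Let $v_1<v_2<\cdots$ be the nodes after $u$ and outside $Z$ that cannot be reached from $u$ by a directed path avoiding $Z$. The claim is that

$$|Z\cap[u,v_k]|\ge6k\quad\text{for every }k. \tag{B.2}$$

Assume this for all smaller indices. The path of consecutive nodes from $u$ to $v_1$ meets $Z$, so $v_1\ge u+L$ by Expression (B.1). For $2\le i\le k$, the induction hypothesis and Expression (B.1) give

$$v_i>v_{i-1}\ge u+6(i-1)L\ge u+iL.$$

With $m=\lceil k/2\rceil$, the last $m$ of the nodes $v_1,\dots,v_k$ are therefore at least $u+mL$. By (∗), they have at least $14m$ parents in $[u,v_k]$. A parent outside $Z$ is itself unreachable, so it is one of $v_1,\dots,v_k$. Thus $|Z\cap[u,v_k]|\ge14m-k\ge6k$, which proves Expression (B.2).

Every node of $A\cap[u,n]$ is one of the $v_i$. Hence $|O\cap[u,n]|\le6|A\cap[u,n]|\le|Z\cap[u,n]|$, contradicting the choice of $u$. $\square$
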